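\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OW}{\ensuremath{\mathrm{OW}}}
\newcommand{\BW}{\ensuremath{\mathrm{BW}}}

\title{False-name-proof Mechanisms That Always Hire a Team\\
When Agents Own Several Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auctioneer must buy a feasible set of an $n$-element set system from selfish agents, none of whom is a monopolist. Agents may misreport costs, bid under several names, and present one element as several. Iwasaki, Kempe, Salek and Yokoo gave a false-name-proof mechanism with frugality ratio at most $2^n$ when every agent owns one element. They asked whether any false-name-proof mechanism can always buy a solution when agents own several.

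We give such a mechanism. It pays only winners, and its total payment is at most $(n-k)2^{k-1}\le 2^{n-2}$ times the cost of doing without the agent who is hardest to replace. Here, $k$ is the largest number of agents sharing a block of elements that are always bought together. With one element per agent, the same expression bounds the usual frugality ratio. The worst-case value $2^{n-2}$ is exactly optimal among deterministic, individually rational, false-name-proof mechanisms that pay only winners.

In the model of Iwasaki et al., each piece of a divided element goes to a separate new identity. For agents who can group the pieces arbitrarily, we give a second mechanism with the same payment bound, which sometimes pays losers. We prove that such payments are unavoidable for deterministic, individually rational mechanisms that always buy and do not depend on names. This holds even on three parallel paths, and regardless of frugality.
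\end{abstract}

\section{Introduction}

Many purchases are useful only when they are complete. A route through a network needs all of its links, and a project needs all of its contractors. The problem of \emph{hiring a team} \cite{AT,KKT,Talwar} models such purchases. The auctioneer knows which sets of elements suffice for the task, while the cost of an element is known only to its owner. The best-known case is the \emph{path auction} \cite{NR,ESS}, whose feasible sets are the $s$-$t$ paths of a graph.

When identities are cheap, an auction must also withstand lies about who is bidding. Iwasaki, Kempe, Salek and Yokoo \cite{IKSY} considered two such lies. In \emph{identifier splitting}, an agent spreads her elements over several names. In \emph{self-division}, she claims that one of her elements consists of several pieces with separate owners. A truthful mechanism under which neither helps is \emph{false-name-proof}.

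The main theorem of \cite{IKSY} gives a false-name-proof mechanism, MP, with frugality ratio at most $2^n$, provided that every agent owns just one element. For agents with several elements, that paper gives a mechanism, AP, which needs a reserve cost and may buy nothing. It leaves open whether one can allow several elements per agent and still always buy, at any finite price, even in path auctions. To our knowledge, this question has remained open.

\subsection{Our contributions}

Throughout, no agent is a monopolist, and mechanisms are individually rational and always buy. They are deterministic unless we say otherwise. We compare payments with the \emph{replacement cost} $L$: the maximum, over all agents, of the cost of a cheapest feasible set avoiding that agent. With one element per agent, $L$ is at most the benchmark $\nu$ of \cite{KKT,IKSY}, so our upper bounds apply to the usual frugality ratio. With several elements per agent, no bound in terms of $\nu$ is possible (Section~\ref{sec:frugality}).

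Our first result removes the single-element assumption from the theorem of \cite{IKSY}. We give a mechanism \OW{} that is false-name-proof for arbitrary ownership, pays only winners, and pays at most
\[
(n-k)\,2^{k-1}L\;\le\;2^{n-2}L
\]
in total (Theorem~\ref{thm:ow}). A \emph{block} is a maximal set of elements lying in exactly the same feasible sets, and $k$ is the largest number of owners of one block. The bound is therefore an improvement even with one element per agent. For $k=1$ the ratio is at most $n-1$, whereas MP can still overpay exponentially.

The value $2^{n-2}$ is exactly optimal, for every $n$, among false-name-proof mechanisms that pay only winners. Randomization and payments to losers do not remove either factor of the finer bound: the ratio for $k=1$ is $\Omega(n)$, and a mechanism with ratio $O(n)$ for $k=1$ has ratio $\Omega((n-k)2^k)$ whenever $4$ divides $n-k+1$ (Theorem~\ref{thm:lower}).

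Self-division, as defined in \cite{IKSY}, gives every piece to a new agent who owns nothing else. \OW{} relies on this. We therefore also study \emph{strong} false-name-proofness, where the pieces may be grouped under names in any way. A second mechanism, \BW, is strongly false-name-proof with the same payment bound (Theorem~\ref{thm:bw}). It sometimes pays losing agents, although never when each agent owns one element. Finally, we show that no mechanism that pays only winners and does not depend on names is strongly false-name-proof, even on three parallel paths and with no limit on overpayment (Theorem~\ref{thm:impossible}).

\subsection{Related Work}

The closest work is \cite{IKSY}. We take from it the model, the idea of a factor $2$ per additional identity, the comparison of $\nu$ with the cost of avoiding an element, and the halving argument for lower bounds. False-name bids were studied earlier in combinatorial auctions by Yokoo, Sakurai and Matsubara \cite{YSM}. Du, Sami and Shi \cite{DSS} proved impossibility results for path auctions with multiple edge ownership, concerning mechanisms that are efficient or that do not ask about ownership. Our mechanisms are of neither kind. More recent work on false names, such as \cite{GLT,PMSM}, concerns the sale of goods.

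Both of our mechanisms are weighted versions of the Vickrey--Clarke--Groves (VCG) scheme \cite{Vickrey,Clarke,Groves}. Weights derived from the structure of the set system were used to reduce payments by Karlin, Kempe and Tamir \cite{KKT}, and later in \cite{CEGP,KSM}, with one element per agent and no false names. Minooei and Swamy \cite{MS} study frugality in covering problems where agents own several objects, again without false names. Our weights are chosen to make agents reveal what they own.

Our impossibility proof needs a statement in the style of Roberts' theorem \cite{Roberts}, which shows that truthful mechanisms with at least three outcomes and unrestricted valuations are affine maximizers. That theorem can fail on restricted domains (see \cite{MishraSen}), so we prove the version that we need. The use of monotonicity and of sets of difference vectors comes from Roberts and from Lavi, Mu'alem and Nisan \cite{LMN}.

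\section{Preliminaries}\label{sec:prelim}

An \emph{instance} consists of a set $E$ of $n$ elements, a family $\F$ of nonempty feasible subsets of $E$, and a partition of $E$ into the sets $A^i$ owned by the agents. We write $o(e)$ for the owner of $e$, and $\F^{-i}=\{T\in\F: T\cap A^i=\emptyset\}$. All instances are \emph{monopoly-free}: $\F^{-i}\neq\emptyset$ for every $i$. Element $e$ has a private cost $c_e\in[0,\infty)$. We write $c(S)=\sum_{e\in S}c_e$, and likewise for other vectors.

A \emph{mechanism} receives a reported instance and bids $b_e\in[0,\infty)$. It selects a set $S^*\in\F$ and makes payments $p_i\ge b(S^*\cap A^i)$. Thus, always buying and individual rationality are part of the definition. Agent $i$ \emph{wins} if $S^*\cap A^i\ne\emptyset$, and \emph{loses} otherwise. The mechanism \emph{pays only winners} if all losers receive $0$.

Mechanisms do not depend on names. Identifiers matter only through the partition they define, and the pieces of a divided element are known by their positions, as in the lower bound of \cite{IKSY}. Ties may be broken by position. This convention is needed only for Theorem~\ref{thm:impossible}.

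\begin{definition}[Manipulation]
In a \emph{manipulation}, agent $i$ replaces each $e\in A^i$ by $d_e\ge1$ pieces, both in $E$ and in every feasible set containing $e$. She then partitions all of her pieces among one or more \emph{pseudo-agents}, who submit arbitrary bids. Her profit is their total payment minus the true costs of the elements whose pieces are bought from them.

The manipulation is \emph{standard} if, whenever $d_e\ge2$, every piece of $e$ is the only element of its pseudo-agent.
\end{definition}

Every combination of false costs, identifier splittings and self-divisions in the sense of \cite[Definitions 1 and 2]{IKSY} is a standard manipulation. Manipulations preserve monopoly-freeness.

\begin{definition}
A mechanism is \emph{false-name-proof} if, whatever the others report, no standard manipulation gives an agent more profit than the honest report. It is \emph{strongly false-name-proof} if no manipulation does.
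\end{definition}

We will use two simple facts about a false-name-proof mechanism. In both, the reports of all agents other than $i$ are fixed.
\begin{itemize}
\item[(F1)] There is a number $B$ such that, whatever $i$ bids for her elements, no set $S$ with $b(S\cap A^i)>B$ is selected. Indeed, by truthfulness her payment depends only on the selected set, so it takes finitely many values, and we can let $B$ be the largest. (This also shows that monopolies must be excluded.)
\item[(F2)] Her payment when she bids $0$ on all elements is at least her total payment under any standard manipulation. Otherwise, she would manipulate when her costs are $0$. For a strongly false-name-proof mechanism, the same holds for every manipulation.
\end{itemize}

\begin{definition}[Blocks]
Two elements are in the same \emph{block} if every feasible set contains both or neither. Let $k(C)$ be the number of agents owning an element of block $C$. The \emph{load} of the instance is $k=\max_C k(C)$.
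\end{definition}

Our upper bounds use only two properties of blocks. Every feasible set is a union of blocks, and dividing an element puts its pieces into its block without changing the blocks otherwise. A monopoly-free instance has at least two blocks, so $1\le k\le n-1$.

\subsection{Frugality}\label{sec:frugality}

We recall the benchmark of \cite{KKT}. Let $S$ be a cheapest feasible set. Then $\nu(c)$ is the minimum of $x(S)$ over all $x\ge c$ such that $x(S\setminus T)\le c(T\setminus S)$ for all $T\in\F$, and such that for every $e\in S$, equality holds for some feasible $T_e\not\ni e$. In particular,
\begin{equation}\label{eq:disjoint}
\nu(c)\le c(T)\qquad\text{for every feasible $T$ disjoint from $S$.}
\end{equation}
The \emph{frugality ratio} of a mechanism on an instance is the least $\phi$ such that its total payment is at most $\phi\,\nu(c)$ for all $c$.

\begin{definition}
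The \emph{replacement cost} is $L(c)=\max_i\min_{T\in\F^{-i}}c(T)$.
\end{definition}

If every agent owns one element, then $L(c)\le\nu(c)$. For $e\notin S$, the set $S$ avoids $e$ and costs at most $\nu(c)$. For $e\in S$, we have $\nu(c)=c(T_e\setminus S)+x(S\cap T_e)\ge c(T_e)$, as observed in \cite{IKSY}.

With several elements per agent, $\nu$ is unsuitable, because it lets an agent compete with herself. Take three parallel edges, of which agent $X$ owns two. If $X$ bids $1$ on both and the third edge bids high enough, then $X$ wins by (F1) and receives at least $1$. By (F2), she also receives at least $1$ when both her costs are $0$. In that case $\nu(c)=0$.

\section{An Ownership-Weighted Mechanism}

In a weighted VCG mechanism, each agent has a \emph{mass} by which her bids are divided. We look for masses that an agent cannot increase by manipulating. We must also prevent her from raising her price by lowering the masses of her competitors.

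\subsection{The Mechanism OW}

Both of our mechanisms have the following form. The reported instance determines masses $\mu_i>0$, which do not depend on the bids. The mechanism selects a feasible set $S^*$ minimizing
\[
W(S)=\sum_{e\in S}\frac{b_e}{\mu_{o(e)}}.
\]
For each agent it computes a \emph{pivot} $H_i\ge W(S^*)$, and pays
\begin{equation}\label{eq:pay}
p_i=\mu_i\bigl(H_i-W(S^*\setminus A^i)\bigr)
   =b(S^*\cap A^i)+\mu_i\bigl(H_i-W(S^*)\bigr).
\end{equation}
The second expression shows that the payments are individually rational.

\begin{lemma}\label{lem:master}
Consider a manipulation by agent $i$, with set of pseudo-agents $J$. Let unprimed quantities refer to her honest report, and primed ones to the manipulation. It does not increase her profit if
\begin{itemize}
\item[(a)] $\sum_{j\in J}\mu'_j\le\mu_i$,
\item[(b)] $\mu'_\ell\le\mu_\ell$ for every other agent $\ell$, and
\item[(c)] $H'_j\le H_i$ for every $j\in J$.
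\end{itemize}
\end{lemma}

\begin{proof}
Let $S'$ be selected after the manipulation, and let $S$ be the corresponding set of the original instance. Let $y$ be the total bid of the pseudo-agents on $S'$. By (a), each of them has mass at most $\mu_i$. Together with (b), this gives
\[
W'(S')\ge y/\mu_i+W(S\setminus A^i).
\]
By (c), $0\le H'_j-W'(S')\le H_i-W'(S')$ for all $j\in J$. Using (a) again, the pseudo-agents receive
\[
y+\sum_{j\in J}\mu'_j\bigl(H'_j-W'(S')\bigr)
\le y+\mu_i\bigl(H_i-W'(S')\bigr)
\le\mu_i\bigl(H_i-W(S\setminus A^i)\bigr).
\]
After subtracting the true cost $c(S\cap A^i)$, the profit is at most $\mu_i(H_i-W(S))$. This is at most the honest profit $\mu_i(H_i-W(S^*))$.
\end{proof}

Call an agent \emph{small} if she reports exactly one element. Let $s(C)$ be the number of small agents whose element lies in block $C$. The mechanism \OW{} uses
\[
\mu_i=\begin{cases}
|A^i| & \text{if } |A^i|\ge2,\\
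2^{1-s(C)} & \text{if $i$ is small and } A^i\subseteq C,
\end{cases}
\qquad\qquad
H_i=\min_{T\in\F^{-i}}W(T).
\]

\begin{theorem}\label{thm:ow}
On monopoly-free instances with arbitrary ownership, \OW{} is false-name-proof and pays only winners. On an instance with $n$ elements and load $k$, its total payment is at most
\[
(n-k)2^{k-1}L(c)\le 2^{n-2}L(c).
\]
In particular, with one element per agent, its frugality ratio is at most $(n-k)2^{k-1}$.
\end{theorem}

\begin{proof}
If $i$ loses, then $H_i=W(S^*)$, so $p_i=0$. We next verify the conditions of Lemma~\ref{lem:master} for a standard manipulation by $i$, using the inequality $d\,2^{1-d}\le1$ for integers $d\ge1$.

For (a), suppose first that $i$ is small and turns her element into $d$ pieces. The count $s(C)$ of her block grows by $d-1$, so the pieces have total mass $d\,2^{1-d}\mu_i\le\mu_i$. Now suppose that $|A^i|\ge2$. An undivided element contributes at most $1$ to the mass of its pseudo-agent. An element divided into $d\ge2$ pieces produces $d$ small agents in one block, whose total mass is at most $d\,2^{1-d}\le1$. Hence the total mass is at most $|A^i|=\mu_i$.

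For (b), note that no count $s(C)$ decreases. Furthermore, the only other agents whose masses change are small agents in blocks meeting $A^i$.

For (c), let $T\in\F^{-i}$ attain $H_i$. As a union of blocks, $T$ avoids every block meeting $A^i$. The masses of its owners are therefore unchanged. After the manipulation, $T$ is still feasible and avoids every pseudo-agent $j$. Thus $H'_j\le W'(T)=W(T)=H_i$.

To bound the payments, let $b=c$. Choose $T_i\in\F^{-i}$ with $c(T_i)\le L(c)$. Since $T_i\cap S^*\subseteq S^*\setminus A^i$, Equation~\eqref{eq:pay} gives
\[
p_i\le\mu_i\,W(T_i\setminus S^*).
\]
Let $\sigma\le k$ be the largest $s(C)$ among blocks outside $S^*$, or $0$ if there are none. Put $g(z)=(n-z)2^{z-1}$.

If $\sigma\ge1$, then at least $\sigma$ elements belong to losers. Since $\mu_i\le|A^i|$, the winners have total mass at most $n-\sigma$. Every owner of an element outside $S^*$ has mass at least $2^{1-\sigma}$. The total payment is therefore at most $g(\sigma)L(c)$. If $\sigma=0$, then every owner of an element outside $S^*$ has mass at least $2$, and the total is at most $(n/2)L(c)\le g(1)L(c)$. Finally, $g(1)\le g(2)\le\dots\le g(n-1)=2^{n-2}$, which proves both bounds.
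\end{proof}

For comparison, MP minimizes $2^{|S|-1}b(S)$ and pays threshold bids. Take a direct edge of cost $0$ and a disjoint route of $d$ hops, each hop offered by two parallel edges of cost $1/d$. Let all edges have different owners. Here $k=1$ and $\nu(c)=1$. MP pays $2^{d-1}$, while \OW{} pays $1$.

Given the blocks, \OW{} needs at most $n+1$ computations of a cheapest feasible set. In path auctions, one may replace blocks by \emph{chains}: the classes obtained by joining any two edges that share a vertex of total degree two other than $s$ and $t$. Chains have both of the properties that we require of blocks. This gives a polynomial-time mechanism, with $k$ the largest number of owners of a chain. The same remark applies to the mechanism of Section~\ref{sec:bw}.

\subsection{Lower Bounds}

The first part of the next theorem determines the constant in the $\Omega(2^n)$ bound of \cite{IKSY} for path auctions. The second combines their halving argument with averaging over pairs of edges on two disjoint paths, as in \cite{ESS,KKT}. All instances have one edge per agent, so the bounds also hold with $L$ in place of $\nu$.

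\begin{theorem}\label{thm:lower}
Consider a false-name-proof mechanism for path auctions, on instances with one edge per agent.
\begin{enumerate}
\item If it is deterministic and pays only winners, then for every $n\ge2$, its frugality ratio is at least $2^{n-2}$ on some instance with $n$ edges.
\item Let $d,k\ge1$. Suppose that its frugality ratio is at most $\phi$ on instances with $4d$ edges and load $1$, and at most $\phi'$ on instances with $4d+k-1$ edges and load $k$. Then $\phi\phi'\ge d^2\,2^{k-3}$. This part also holds for randomized mechanisms that may pay losers, with incentives, individual rationality and payments taken in expectation.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, let two parallel edges $e,f$ both bid $1$, and suppose that $e$ loses. Then $e$ receives at most $1$ when she bids $0$, since otherwise she would do so with cost $1$. Keep the bid of $f$ at $1$, and let all other bids be $0$. By (F2), when an agent divides into two, one of the halves receives at most half of her former payment. Dividing $n-2$ times, we obtain a path of $n-1$ pieces of $e$, one of which, $h$, receives at most $2^{2-n}$.

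Now let $h$ bid any $x>2^{2-n}$. She loses, by (F2) and individual rationality. Hence $f$ wins and receives at least $1$. By (F2), $f$ still receives at least $1$ with cost $0$, and then $\nu\le x$ by \eqref{eq:disjoint}. Let $x$ tend to $2^{2-n}$.

For the second part, we may assume that $0<\phi,\phi'<\infty$. Put $x=2^{2-k}\phi/d$, and fix $M>\max(1,x)$. Take internally disjoint paths $P,Q$ of $d$ edges each. Add a parallel \emph{spare} edge of cost $M$ to each of their edges. This instance has $4d$ edges and load $1$. Bids not mentioned below are $0$ on $P$ and $Q$, and $M$ on the spares.

Let a uniformly random edge $f\in Q$ bid $1$. By \eqref{eq:disjoint}, the total payment is at most $\phi$. An independent uniformly random edge $h\in P$ thus receives at most $\phi/d$ in expectation. Repeat the following $k-1$ times: divide $h$ into two, and let a uniformly random half be the new $h$. The resulting instance has load $k$, and it and $h$ are independent of $f$. By (F2), $h$ receives at most $2^{1-k}\phi/d=x/2$ in expectation.

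Let $h$ bid $x$. By (F2) and individual rationality, she wins with probability at most $1/2$. Since now $\nu\le\max(1,x)$, a spare is bought with probability at most $\varepsilon=\phi'\max(1,x)/M$. Every path uses $h$, $f$ or a spare. So $f$ wins with probability at least $1/2-\varepsilon$, and receives at least that amount in expectation. By (F2), the same lower bound holds if $f$ bids $0$.

At this point, the bids no longer depend on the choice of $f$. The edges of $Q$ therefore receive at least $d(1/2-\varepsilon)$ in expected total, while $\nu\le x$. Letting $M\to\infty$ gives $\phi'x\ge d/2$, which is the claim.
\end{proof}

\section{A Block-Weighted Mechanism with Payments to Losers}\label{sec:bw}

We now allow all manipulations. The following example, on a graph used in \cite{IKSY}, shows that \OW{} no longer suffices.

\begin{example}
Agent $X$ owns a path of two edges of cost $1$ each, and agent $Y$ owns a direct edge of cost $8$. Under \OW, their masses are $2$ and $1$, and $X$ wins. Suppose that $Y$ divides her edge into nine pieces and keeps all of them under one name. This manipulation is not standard. Her mass becomes $9$, so she wins and is paid $9$.
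\end{example}

\subsection{The Mechanism BW}

To remove this incentive, we attach mass to blocks. Let $F_i$, the \emph{footprint} of agent $i$, be the set of blocks meeting $A^i$. Give block $C$ the weight $w(C)=2^{1-k(C)}$, and write $w(F)=\sum_{C\in F}w(C)$. The mechanism \BW{} uses
\[
\mu_i=w(F_i),\qquad\qquad
H_i=\min_{T\in\F^{-i}}\ \sum_{e\in T}\frac{b_e}{w(F_{o(e)}\setminus F_i)}.
\]
Each denominator is positive, because the block of $e$ lies in $F_{o(e)}\setminus F_i$. It is also at most $\mu_{o(e)}$, so $H_i\ge W(S^*)$ as required.

The pivot has a simple interpretation. By crowding her own blocks with pseudo-agents, $i$ could drive their weights towards $0$, and thereby weaken competitors who share those blocks. The pivot gives her this benefit in advance.

If any two footprints are equal or disjoint, then every denominator equals $\mu_{o(e)}$. In that case $H_i=\min_{T\in\F^{-i}}W(T)$, and only winners are paid. This includes all instances with one element per agent, and all instances of load $1$.

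\subsection{Analysis of BW}

\begin{theorem}\label{thm:bw}
On monopoly-free instances with arbitrary ownership, \BW{} is strongly false-name-proof. On an instance with $n$ elements and load $k$, its total payment, including payments to losers, is at most $(n-k)2^{k-1}L(c)\le2^{n-2}L(c)$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:master} to an arbitrary manipulation by $i$. Blocks outside $F_i$ keep their weights. If $d\ge1$ pseudo-agents meet a block $C\in F_i$, then $w'(C)=2^{1-d}w(C)$. This block contributes $d\,2^{1-d}w(C)\le w(C)$ to their total mass, which proves (a). No weight increases and the other footprints do not change, which proves (b).

A pseudo-agent $j$ has footprint $F_j\subseteq F_i$. For every other agent $\ell$, it follows that
\[
w'(F_\ell\setminus F_j)\ge w'(F_\ell\setminus F_i)=w(F_\ell\setminus F_i).
\]
The set attaining $H_i$ is a candidate for $H'_j$, so (c) holds as well.

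For the payments, let $b=c$, and let $q$ be the number of blocks. We have
\begin{equation}\label{eq:bw}
p_i\le\mu_iH_i,\qquad
H_i\le L(c)\max_{C\notin F_i}2^{k(C)-1},\qquad
\sum_i\mu_i=\sum_Ck(C)2^{1-k(C)}\le q.
\end{equation}
This proves the bound if $q\le n-k$. Otherwise $q=n-k+1$. Then one block $C^*$ consists of $k$ elements with distinct owners, and all other blocks are single elements.

If $k=1$, or if every owner in $C^*$ is small, then any two footprints are equal or disjoint, and the masses are those of \OW. The two mechanisms then coincide, and Theorem~\ref{thm:ow} applies.

In the remaining case, $k\ge2$ and some owner in $C^*$ has an element outside $C^*$. The agents not meeting $C^*$ then have total mass $z\le n-k-1$. By \eqref{eq:bw}, the agents meeting $C^*$ have $H_i\le L(c)$. The total payment is at most
\[
\bigl(z\,2^{k-1}+q-z\bigr)L(c)\le\bigl((n-k-1)2^{k-1}+2\bigr)L(c)\le(n-k)2^{k-1}L(c).\qedhere
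\]
\end{proof}

\subsection{Payments to Losers Are Necessary}

One would prefer a mechanism with the advantages of both \OW{} and \BW. We show that there is none, however much it is allowed to overpay.

\begin{theorem}\label{thm:impossible}
Consider monopoly-free path auctions on graphs consisting of three internally disjoint $s$-$t$ paths. No mechanism in the sense of Section~\ref{sec:prelim} (deterministic, individually rational, always buying, and independent of names) is strongly false-name-proof on this class and pays only winners.
\end{theorem}

Assume that such a mechanism exists. We first show that it assigns weights to certain agents. We then show that one of these weights must be both bounded and unbounded relative to another.

Call the paths $P_1,P_2,P_3$. A \emph{frame} is an instance with three distinguished agents $1,2,3$, together with fixed bids for all other agents, whom we call \emph{extra}. Agent $i$ owns one edge on each path other than $P_i$, and nothing else. We consider positive bids $x_{ij}$ of agent $i$ on path $P_j$, for $j\ne i$, and put $x_{ii}=0$. Let $x^j\in\R^3$ be the $j$-th column of the matrix $x$, and let $f(x)$ be the index of the selected path.

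Below, $(j,l,h)$ is always an ordering of $(1,2,3)$. We write $u\gg v$ for strict inequality in every coordinate, $\one=(1,1,1)$, and $\mathbf e_j$ for a unit vector. The possible values of $x^l-x^j$ form the open convex set
\[
D_{jl}=\{d\in\R^3: d_j>0>d_l\}.
\]
Any three vectors in $D_{jl}$, $D_{lh}$ and $D_{hj}$ with sum zero are the differences $x^l-x^j$, $x^h-x^l$ and $x^j-x^h$ of a bid matrix.

\begin{lemma}\label{lem:affine}
Every frame has weights $\lambda\gg0$ and a constant $K$ such that $f(x)=j$ implies $\lambda\cdot x^j\le\lambda\cdot x^l+K$ for both $l\ne j$.
\end{lemma}

\begin{proof}
We start with a standard consequence of truthfulness:
\begin{equation}\label{eq:mono}
\text{if $f(x)=j$ and $y^l-y^j\gg x^l-x^j$ for both $l\ne j$, then $f(y)=j$.}
\end{equation}
To see this, change $x$ to $y$ one row at a time. If changing row $i$ moved the outcome from $j$ to $l$, then adding the two incentive constraints of agent $i$ would give $y_{il}-y_{ij}\le x_{il}-x_{ij}$.

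Define
\[
U_{jl}=\{d\in D_{jl}: d\gg x^l-x^j\text{ for some $x$ with $f(x)=j$}\},
\]
and put $V_{jl}=-U_{lj}$ and $Z_{jl}=D_{jl}\setminus(U_{jl}\cup V_{jl})$. Note that $Z_{lj}=-Z_{jl}$. The set $U_{jl}$ is open and upward closed in $D_{jl}$. It is also connected, since any two of its points are joined within it by segments to their coordinatewise maximum. Furthermore,
\begin{equation}\label{eq:ray}
d+t\mathbf e_j\in U_{jl}\quad\text{for every $d\in D_{jl}$ and all sufficiently large $t$.}
\end{equation}
Indeed, take $x$ with $x^l-x^j\ll d$, and raise both bids of agent $j$ until (F1) forces the outcome $j$. This changes only coordinate $j$ of the difference.

\medskip\noindent
\emph{Step 1: $U_{jl}$ and $V_{jl}$ are disjoint.}
Otherwise, there is a $d\in D_{jl}$ with $x^l-x^j\ll d\ll\tilde x^l-\tilde x^j$, where $f(x)=j$ and $f(\tilde x)=l$. Define $y$ by
\[
y_{jl}=d_j,\quad y_{lj}=-d_l,\quad
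y_{hj}=\max(-d_h,0)+\varepsilon,\quad y_{hl}=\max(d_h,0)+\varepsilon,
\]
so that $y^l-y^j=d$. Since $-x_{hj}<d_h<\tilde x_{hl}$, a small $\varepsilon>0$ gives $y_{hj}<x_{hj}$ and $y_{hl}<\tilde x_{hl}$. For sufficiently large $y_{jh}$ and $y_{lh}$, we then have $y^h-y^j\gg x^h-x^j$ and $y^h-y^l\gg\tilde x^h-\tilde x^l$. Now \eqref{eq:mono} gives both $f(y)=j$ and $f(y)=l$, a contradiction.

As $U_{jl}$ is open, it follows that
\begin{equation}\label{eq:exclude}
x^l-x^j\in U_{jl}\quad\text{implies}\quad f(x)\neq l.
\end{equation}

\medskip\noindent
\emph{Step 2: $Z_{jl}$ is locally the graph of a continuous function.}
Let $z\in Z_{jl}$ and $d\in D_{jl}$ with $d\gg z$. Choose $x$ with $x^l-x^j=(z+d)/2$, and with $x_{jh}$ so large that $f(x)\ne h$. Since $z\notin V_{jl}$, we have $f(x)\ne l$. Hence $f(x)=j$ and $d\in U_{jl}$. Symmetrically, $d\ll z$ implies $d\in V_{jl}$.

Let $u$ be a small vector with $u\cdot\one=0$. For small $t$, the point $z+u+t\one$ lies in $U_{jl}$ if $t>\|u\|_\infty$, and in $V_{jl}$ if $t<-\|u\|_\infty$. These sets are open and disjoint, so some value $t=g(u)$ in between gives a point of $Z_{jl}$. No two points of $Z_{jl}$ are related by $\gg$. Therefore $g(u)$ is unique, $g(0)=0$, and $|g(u)-g(v)|\le\|u-v\|_\infty$.

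\medskip\noindent
\emph{Step 3: two ties imply the third.}
Say that $j$ and $l$ are \emph{tied} at $x$ if $x^l-x^j\in Z_{jl}$. Suppose that $l$ is tied with both $j$ and $h$, but that $j$ and $h$ are not tied. By symmetry, assume that $x^j-x^h\in U_{hj}$. Add $\varepsilon\one$, $\varepsilon\one$ and $-2\varepsilon\one$ to $x^l-x^j$, $x^h-x^l$ and $x^j-x^h$, respectively. For small $\varepsilon>0$, the results lie in $U_{jl}$, $U_{lh}$ and $U_{hj}$, by Step 2 and openness. They sum to zero, so they come from a bid matrix. At that matrix, \eqref{eq:exclude} excludes all three outcomes, a contradiction.

\medskip\noindent
\emph{Step 4: every $z\in Z_{jl}$ occurs in a three-way tie.}
Choose $x$ with $x^l-x^j=z$. Raise both bids of agent $h$ by the same amount until $f(x)=h$. This preserves $x^l-x^j$, and by \eqref{eq:exclude} we now have $x^h-x^j\notin U_{jh}$. Next, increase $x_{jh}$ continuously, which also preserves $x^l-x^j$. By \eqref{eq:ray}, the difference $x^h-x^j$ eventually enters $U_{jh}$. By connectedness, it lies in $Z_{jh}$ at some moment. By Step 3, all three pairs are then tied.

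\medskip\noindent
\emph{Step 5: $Z_{jl}$ is locally a plane.}
At a three-way tie, let $g_1,g_2,g_3$ be the functions of Step 2 for $Z_{12},Z_{23},Z_{31}$. Move the first two differences within $Z_{12}$ and $Z_{23}$, and move the third so that the sum stays zero. By Step 3, the third stays in $Z_{31}$. Hence
\[
g_1(u)+g_2(v)+g_3(-u-v)=0
\]
for all small $u,v$ orthogonal to $\one$. Setting $v=0$ or $u=0$ gives $g_1(u)=g_2(u)=-g_3(-u)$, and thus $g_1(u+v)=g_1(u)+g_1(v)$. A continuous function that is additive near $0$ is linear near $0$. So $g_1,g_2,g_3$ agree near $0$ with one linear function. In other words, at a three-way tie, the three sets are locally parallel planes. By Step 4, each $Z_{jl}$ is a plane near each of its points.

\medskip\noindent
\emph{Step 6: the weights.}
By \eqref{eq:ray}, both $U_{12}$ and $V_{12}$ are nonempty. Since $D_{12}$ is connected, so is $Z_{12}$ nonempty, and we can fix a three-way tie. Let $\lambda$ be the common normal of its three planes. They are graphs in the direction $\one$, so we may normalize $\lambda\cdot\one=1$.

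For an ordered pair $(j,l)$, let $z\in Z_{jl}$ be the difference at this tie, and let $\Gamma=\{d\in D_{jl}:\lambda\cdot d=\lambda\cdot z\}$. Consider the points of $\Gamma$ near which $Z_{jl}$ coincides with $\Gamma$. They form a nonempty open subset of $\Gamma$. This subset is also closed in $\Gamma$: a limit point lies in $Z_{jl}$, and the local plane at that point contains an open piece of $\Gamma$. As $\Gamma$ is convex, we conclude that $\Gamma\subseteq Z_{jl}$.

The connected set $U_{jl}$ therefore misses $\Gamma$, and it contains $z+\varepsilon\one$ for small $\varepsilon>0$. Thus $\lambda\cdot d>\lambda\cdot z$ throughout $U_{jl}$. Applying \eqref{eq:ray} to $z$ shows that $\lambda_j>0$. Finally, if $f(x)=j$, then $x^l-x^j$ lies in the closure of $U_{jl}$, so $\lambda\cdot(x^l-x^j)\ge\lambda\cdot z$. We take $K$ to be the largest $|\lambda\cdot z|$ over the six ordered pairs.
\end{proof}

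Fix such weights for each frame. We say that a frame $\Phi'$ \emph{refines} a frame $\Phi$ if it results from a manipulation by one extra agent that strictly increases her total bid on every path she meets.

\begin{lemma}\label{lem:compare}
Let $\Phi'$ refine $\Phi$, with weights $\lambda'$ and $\lambda$, and put $r_i=\lambda'_i/\lambda_i$.
\begin{itemize}
\item[(i)] If the manipulating agent meets exactly $P_1$ and $P_2$, then $r_1=r_2\le r_3$.
\item[(ii)] If she meets only $P_l$, then $r_j=r_h$ for the other two indices $j,h$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $f,f'$ be the selection rules of the two frames. Suppose that the agent meets $P_l$ but not $P_j$. Then no $x$ has $f(x)=j$ and $f'(x)=l$. Otherwise, if her bids in $\Phi$ were her true costs, she would lose and receive $0$ when honest, but earn a positive profit by manipulating.

It follows that no $d\in D_{jl}$ satisfies $\lambda\cdot d>0>\lambda'\cdot d$. For given such a $d$, choose $x$ with $x^l-x^j=d$, and with $x^h$ so large that $h$ is strictly worst under both $\lambda$ and $\lambda'$. For large $t$, Lemma~\ref{lem:affine} would give $f(tx)=j$ and $f'(tx)=l$.

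If $r_j<r_h$, we obtain such a $d$ by setting $(\lambda_jd_j,\lambda_hd_h,\lambda_ld_l)=(1,-1+2\varepsilon,-\varepsilon)$ for small $\varepsilon>0$. If $r_h<r_l$, we obtain one from $(\varepsilon,1,-1)$. Therefore
\[
r_j\ge r_h\ge r_l.
\]
For (i), apply this with $(j,l)=(3,1)$ and $(j,l)=(3,2)$. For (ii), apply it with both choices of $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
Fix a \emph{base frame} with no extra agents, so that each path has two edges. For $\alpha,\beta\ge1$, obtain the graph $G(\alpha,\beta)$ from it as follows. On each of $P_1$ and $P_2$, insert $\alpha$ extra edges immediately before the edge of agent $3$, and $\beta$ immediately after it. We use five frames.
\begin{itemize}
\item $\Phi_0$ has graph $G(1,1)$. One agent owns all four extra edges and bids $0$.
\item $\Phi_1$ has graph $G(1,1)$. One agent owns the two extra edges on $P_1$, and another owns the two on $P_2$. Each extra edge has bid $1$.
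\item $\Phi_2$ is like $\Phi_1$, except that $P_1$ is as in $G(\alpha,\beta)$. Each extra edge on $P_1$ has its own owner and bid $2$.
\item $\Phi_3$ has graph $G(\alpha,\beta)$. Each extra edge has its own owner and bid $2$.
\item $\Phi_4$ has graph $G(\alpha,\beta)$ and $\alpha+\beta$ extra agents. The $a$-th of them owns the $a$-th extra edge of $P_1$ and of $P_2$, and bids $0$.
\end{itemize}
Let $\rho$ be the value of $\lambda_3/\lambda_1$ in $\Phi_1$. It does not depend on $\alpha$ or $\beta$.

Both $\Phi_1$ and $\Phi_2$ refine $\Phi_0$. By Lemma~\ref{lem:compare}(i), they have the same ratio $\lambda_1/\lambda_2$. Also, $\Phi_2$ refines $\Phi_1$ through an agent meeting only $P_1$, so by (ii) they have the same ratio $\lambda_2/\lambda_3$. Hence $\lambda_3/\lambda_1=\rho$ in $\Phi_2$. Next, $\Phi_3$ refines $\Phi_2$ through an agent meeting only $P_2$, so $\lambda_3/\lambda_1=\rho$ in $\Phi_3$ as well. Finally, $\Phi_3$ is reached from $\Phi_4$ by letting the extra agents split one after another. By (i), none of these refinements decreases $\lambda_3/\lambda_1$. We conclude that
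\begin{equation}\label{eq:bounded}
\lambda_3/\lambda_1\le\rho\quad\text{in $\Phi_4$, for all $\alpha,\beta\ge1$.}
\end{equation}

We now contradict \eqref{eq:bounded}. Let agents $1$ and $2$ bid an integer $t\ge1$ on all of their edges. By Lemma~\ref{lem:affine} for the base frame, there is a constant $R>0$, independent of $t$, such that agent $3$ loses there when she bids $Rt$ on both edges. She therefore receives at most $Rt$ when she bids $0$, since otherwise she would do so with costs $Rt$.

Fix an integer $m>2R\rho$. Let agent $3$ divide each of her two edges into $m+2$ pieces. For each $a$, she gives the $a$-th pieces of both edges to pseudo-agent $a$, who bids $0$. By (F2), the pseudo-agents receive at most $Rt$ in total. Payments are nonnegative, so one of the $m$ pseudo-agents $2,\dots,m+1$ receives at most $Rt/m$. Some fixed one of them does so for infinitely many $t$.

Regard this pseudo-agent as the distinguished agent $3$, and the others as extra agents. This is the frame $\Phi_4$ for some $\alpha,\beta\ge1$. For each of these $t$, she loses if she bids $2Rt/m$ on both edges, by (F2) and individual rationality. So $P_3$ is selected. Comparing it with $P_1$, Lemma~\ref{lem:affine} for this frame gives
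\[
(\lambda_1+\lambda_2)\,t\le\lambda_2\,t+\lambda_3\,\frac{2Rt}{m}+K.
\]
Letting $t\to\infty$, we obtain $\lambda_3/\lambda_1\ge m/(2R)>\rho$, contradicting \eqref{eq:bounded}.
\end{proof}

\section{Concluding remarks}

In the model of \cite{IKSY}, an auctioneer who faces no monopolist can always hire a team in a false-name-proof way, whatever the agents own. Relative to the replacement cost, the optimal worst-case ratio for deterministic mechanisms that pay only winners is $2^{n-2}$, both with one element per agent and with many. The exponential factor is governed by the number of agents sharing a block. If agents can group the pieces of their elements freely, the same payment bound is attainable, but a deterministic mechanism that ignores names must then sometimes pay losers.

Two questions remain. First, Theorem~\ref{thm:impossible} does not cover randomized mechanisms whose incentive guarantees hold in expectation. Second, as in \cite{IKSY}, our agents change the set system only by subdivision. Our masses depend on its structure, and our guarantees do not extend to agents who can invent parallel alternatives or delete elements from the reported system. It would be interesting to know what is possible against them.

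\end{document}
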